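\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tL}{\mathbf{L}}
\newcommand{\tP}{\mathbf{P}}
\newcommand{\tQ}{\mathbf{Q}}
\newcommand{\tX}{\mathbf{X}}
\newcommand{\tZ}{\mathbf{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\vec}{\mathrm{vec}}

\title{Necessary and Sufficient Conditions for Exactness of the Semidefinite Relaxation of the Quadratic Assignment Problem}
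\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard semidefinite relaxation of the Quadratic Assignment Problem (QAP) often attains the optimal value. Chen and Soh gave linear inequalities that are sufficient for this to happen, and asked for the largest size $n$ at which it always happens. We extend their inequalities to a condition that is necessary and sufficient, and use it to obtain two classifications. First, for every $n$, we determine the symmetric flow matrices for which the relaxation is exact against all distance matrices and all linear costs. They are the matrices that become weak sum matrices when one index is deleted. Second, we show that the relaxation is exact on all symmetric instances if and only if $n\le4$, which answers the question of Chen and Soh. The extension of their theorem cannot be avoided. Their conditions miss exact instances for every $n\ge4$, and any system of linear inequalities that certifies all exact instances has exponential size.
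\end{abstract}

\emph{Keywords}: Quadratic assignment, doubly nonnegative relaxation, weak sum matrices

\section{Introduction}

In the quadratic assignment problem (QAP), $n$ facilities must be placed at $n$ locations, one at each. A matrix $A$ records the flows between facilities, a matrix $B$ records the distances between locations, and a matrix $C$ records the cost of each individual placement. Writing $[n]=\{1,\ldots,n\}$, the task is to minimize
\begin{equation}\label{eq:qap}
F(\sigma):=\sum_{i,j\in[n]}A_{ij}B_{\sigma(i)\sigma(j)}+\sum_{i\in[n]}C_{i\sigma(i)}
\end{equation}
over all permutations $\sigma$ of $[n]$. Throughout, $A$ and $B$ are real symmetric matrices and $C$ is any real matrix. Chen and Soh \cite{CS} work with $C=0$.

We index vectors in $\R^{n^2}$ by assignments $ik$, where $i$ is a facility and $k$ is a location. Let $X^\sigma$ be the permutation matrix with ones at the positions $(i,\sigma(i))$. Put $\bx_\sigma=\vec(X^\sigma)$ and $\tX^\sigma=\bx_\sigma\bx_\sigma^T$. Then
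$$
F(\sigma)=\langle\tL,\tX^\sigma\rangle,\qquad\text{where}\quad \tL:=A\otimes B+\mathrm{Diag}(\vec(C)),\quad (A\otimes B)_{ik,jl}=A_{ij}B_{kl}.
$$
Two assignments $ik$ and $jl$ are \emph{compatible} if $i\ne j$ and $k\ne l$, or if $i=j$ and $k=l$. We write $\bone$ for the all-ones vector, $E=\bone\bone^T$, and $\be_i$ for the standard basis vectors. For a pair $S=\{k,l\}$, often abbreviated to $kl$, we write $B(S)=B_{kl}$.

\subsection{Semidefinite Relaxations}

Let $\mathrm{DS}(n)$ be the set of doubly stochastic matrices. We study the relaxation of Zhao, Karisch, Rendl and Wolkowicz \cite{ZKRW}, in the form used in \cite{CS}:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{X,\tX}\qquad&\langle\tL,\tX\rangle\\
\text{s.t.}\qquad&\begin{pmatrix}\tX&\vec(X)\\ \vec(X)^T&1\end{pmatrix}\succeq0,\qquad \tX\ge0,\qquad X\in\mathrm{DS}(n),\\
&\textstyle\sum_{i,j}\tX_{ik,jl}=1\ \text{ for all }k,l,\qquad\sum_{k,l}\tX_{ik,jl}=1\ \text{ for all }i,j,\\
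&\tX_{ik,jl}=0\ \text{ unless $ik$ and $jl$ are compatible.}
\end{aligned}
\end{equation}
The relaxation is \emph{exact} if its optimal value is $\min_\sigma F(\sigma)$.

\emph{The underlying polytope.} Let $\cP$ be the set of symmetric matrices $\tX\ge0$ that vanish at incompatible positions and satisfy, for some matrix $X$,
\begin{equation}\label{eq:marg}
\sum_l\tX_{ik,jl}=X_{ik}\ \ \text{for all }i,k,j,\qquad\sum_j\tX_{ik,jl}=X_{ik}\ \ \text{for all }i,k,l,\qquad\sum_{i,k}X_{ik}=n.
\end{equation}
Taking $j=i$ gives $X_{ik}=\tX_{ik,ik}$, so $X$ is determined by $\tX$. Minimizing $\langle\tL,\tX\rangle$ over $\cP$ is the linear relaxation of Adams and Johnson \cite{AJ}. Let $\cV$ be the linear span of the vectors $\bx_\sigma$. The following facts are known (see \cite{ZKRW} and \cite[Appendix A]{CS}), and Appendix \ref{app} gives a proof.

\begin{lemma}\label{lem:feas}
The feasible set of \eqref{eq:sdp} is $\{\tX\in\cP:\tX\succeq0\}$. For every $\tX\in\cP$, the matrix $X$ is doubly stochastic and the range of $\tX$ lies in $\cV$.
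\end{lemma}

\section{Our Contributions and Related Work}

\subsection{Our Contributions}

The main theorem of \cite{CS} gives sufficient conditions for \eqref{eq:sdp} to be exact. Theorem \ref{thm:main} contains it as a special case and is an equivalence. The necessity direction gives a combinatorial test for inexactness, which we use to classify the flow matrices (Theorem \ref{thm:class}) and the sizes (Theorem \ref{thm:dim}) for which the relaxation is always exact. Theorem \ref{thm:gap} shows that our conditions are strictly more general than those of \cite{CS} for every $n\ge4$.

\subsection{Related Work}

{\bf Exactness conditions.} The closest work is that of Chen and Soh \cite{CS}. Besides their sufficient conditions, they prove exactness for $n=3$, give an inexact instance with $n=6$, and leave the sizes in between open. Other exactness results concern graph matching, where $B$ is close to a relabeling of $-A$. Aflalo, Bronstein and Kimmel \cite{ABK} treat the doubly stochastic relaxation under spectral assumptions, and Ling \cite{Ling} treats semidefinite relaxations in the presence of noise. See \cite{MVVW} for recent work on convex relaxations in random models, and \cite{HNT} for the use of semidefinite bounds in exact solvers.

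{\bf Duality.} The relaxation has no strictly feasible point, but it acquires one after restriction to a face of the semidefinite cone \cite{ZKRW}. This facial reduction is now standard \cite{GHILW}.

{\bf Linearizable instances and polyhedra.} A symmetric matrix is a \emph{weak sum matrix} if its off-diagonal entries have the form $\alpha_i+\alpha_j$. Punnen and Kabadi \cite{PK} proved that a symmetric QAP objective agrees with a linear assignment objective exactly when $A$ or $B$ is a weak sum matrix; see also \cite{CDW}. Waddell and Adams \cite{WA} characterize such linearizable instances through the Adams--Johnson formulation. Formulations indexed by unordered pairs, which are closely related to the certificates of \cite{CS}, are studied in \cite{JK}.

{\bf Our work in relation to prior work.} Theorem \ref{thm:main} combines the form of certificate proposed in \cite{CS} with standard duality on the face identified in \cite{ZKRW}. Most of the work in this paper goes into Theorems \ref{thm:class} and \ref{thm:dim}, which to our knowledge are new. One of our three obstructions to exactness is a triangle inequality of the Boolean quadric polytope \cite{Pad}. The size bound in Theorem \ref{thm:gap} applies the method of \cite{Yan,FMPTW,BFPS} with a counting lemma from \cite{KW}.

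\section{Main Results}

We state the conditions for the identity permutation. The general case follows by relabeling the locations.

\begin{theorem}\label{thm:main}
The point $\tX^\id$ is an optimal solution of \eqref{eq:sdp} if and only if there are vectors $\{\bu^{(ij)}\}_{i,j\in[n]},\{\bv^{(kl)}\}_{k,l\in[n]}\subset\R^n$ and a matrix $\tQ\succeq0$ with $\tQ\bx_\id=0$ that meet the following requirements.
\begin{enumerate}
\item $u^{(ij)}_k+u^{(ji)}_l+v^{(kl)}_i+v^{(lk)}_j+\tQ_{ik,jl}\le\tL_{ik,jl}$ for all compatible $ik,jl$.
\item Equality holds in Requirement 1 whenever $k=i$ and $l=j$.
\item The matrix $W_{ik}:=\sum_ju^{(ij)}_k+\sum_lv^{(kl)}_i$ satisfies $\sum_iW_{i\sigma(i)}\ge\sum_iW_{ii}$ for all permutations $\sigma$.
\end{enumerate}
Call such a triple $(\bu,\bv,\tQ)$ a \emph{certificate}. Then the following also hold.
\begin{enumerate}
\item[(a)] If there is a certificate, there is one with the same $\tQ$ in which all entries of $W$ are equal.
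\item[(b)] There is a certificate with $\tQ=0$ if and only if $\tX^\id$ minimizes $\langle\tL,\cdot\rangle$ over $\cP$.
\item[(c)] The point $\tX^\id$ is the unique optimal solution for all data in a neighborhood of $(A,B,C)$ if and only if some certificate satisfies Requirement 1 strictly whenever $i=j$ and $k=l\ne i$.
\end{enumerate}
\end{theorem}

We call a certificate \emph{linear} if $\tQ=0$. We call it \emph{symmetric linear} if in addition $\bu^{(ij)}=\bu^{(ji)}$ and $\bv^{(kl)}=\bv^{(lk)}$. An instance \emph{has} a certificate of a given kind if one exists after the locations are relabeled so that the identity is optimal for \eqref{eq:qap}.

In this language, \cite[Theorem 3.1]{CS} says that a symmetric linear certificate implies exactness when $C=0$. Indeed, the first requirement there is $u^{(ij)}_k+u^{(ij)}_l+v^{(kl)}_i+v^{(kl)}_j\le A_{ij}B_{kl}$. All three requirements there are preserved when $\bu^{(ij)}$ is averaged with $\bu^{(ji)}$ and $\bv^{(kl)}$ with $\bv^{(lk)}$, and after this averaging they coincide with ours for $\tQ=0$.

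The next result has no auxiliary variables. It gives the weakest hypothesis on the flow matrix alone that guarantees exactness.

\begin{theorem}\label{thm:class}
For every $n$ and every symmetric $A\in\R^{n\times n}$, the following are equivalent.
\begin{enumerate}
\item[(i)] The relaxation \eqref{eq:sdp} is exact for all $B$ and $C$.
\item[(ii)] The instance $(A,B,C)$ has a linear certificate for all $B$ and $C$.
\item[(iii)] There are an index $r$ and numbers $\alpha_i$ such that $A_{ij}=\alpha_i+\alpha_j$ for all distinct $i,j\in[n]\setminus\{r\}$.
\end{enumerate}
\end{theorem}

The implication from (i) to (iii) uses the linear term, and we do not claim it when $C$ is required to vanish. The negative statements in the next two theorems do hold with $C=0$.

\begin{theorem}\label{thm:dim}
If $n\le4$, then \eqref{eq:sdp} is exact for all $A$, $B$ and $C$. For every $n\ge5$ there are $A$ and $B$ with zero diagonals for which \eqref{eq:sdp} is not exact with $C=0$. If $n\ge6$, such a $B$ exists for almost every $A$.
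\end{theorem}

Thus the answer to the question in \cite[Section 7.2]{CS} is four. Our last result shows that both of our changes to the certificates of \cite{CS} are needed.

\begin{theorem}\label{thm:gap}
Let $C=0$.
\begin{enumerate}
\item[(i)] Every exact instance of size $n$ has a symmetric linear certificate if and only if $n\le3$.
\item[(ii)] Every exact instance of size $n$ has a linear certificate if and only if $n\le4$.
\item[(iii)] For every $n\ge4$ there is a matrix $B$ with the following property. Consider any system of linear equations and $N$ linear inequalities in $A$ and auxiliary variables. Suppose that it is solvable whenever $\tX^\id$ is optimal for \eqref{eq:sdp}, and only when the identity is optimal for \eqref{eq:qap}. Then $N+1\ge(3/2)^{\lfloor n/2\rfloor-1}$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main}--\ref{thm:dim} are proved in Section \ref{sec:proofs}, and Theorem \ref{thm:gap} in Section \ref{sec:geom}.

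\section{Exactness for Specific Families of Matrices}

\subsection{Weak Sum Matrices with One Free Row}

Call $A$ and $A'$ \emph{equivalent} if $A-A'$ is a weak sum matrix. In that case $A-A'=\alpha\bone^T+\bone\alpha^T+D$ with $D$ diagonal, and \eqref{eq:marg} gives
\begin{equation}\label{eq:gauge}
\langle(A-A')\otimes B,\tX\rangle=\sum_{i,k}\big(2\alpha_i(B\bone)_k+D_{ii}B_{kk}\big)X_{ik}\qquad\text{for all }\tX\in\cP.
\end{equation}
Passing to an equivalent matrix therefore amounts to changing $C$.

The next proof conditions on the location of one facility, which is the idea behind the Gilmore--Lawler bound \cite{Law}.

\begin{proposition}\label{prop:star}
Suppose $A$ satisfies condition (iii) of Theorem \ref{thm:class}. For every $\tX\in\cP$ there is a random permutation $\sigma$ with $\mathbb{E}X^\sigma=X$ and $\mathbb{E}F(\sigma)=\langle\tL,\tX\rangle$. In particular, $\min_{\cP}\langle\tL,\cdot\rangle=\min F$.
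\end{proposition}

\begin{proof}
By \eqref{eq:gauge}, we may assume that $A$ vanishes outside row and column $r$. For each $k$ with $X_{rk}>0$, the matrix $Y^k_{jl}:=\tX_{rk,jl}/X_{rk}$ is doubly stochastic by \eqref{eq:marg}, and $Y^k_{rk}=1$. By the Birkhoff--von Neumann theorem, $Y^k$ is the mean of a random permutation matrix that sends $r$ to $k$.

Choose $k$ with probability $X_{rk}$, and draw $\sigma$ from the corresponding distribution. Then
$$
\mathbb{P}(\sigma(r)=k,\ \sigma(j)=l)=\tX_{rk,jl}\qquad\text{for all }k,j,l.
$$
Summing over $k$ gives $\mathbb{E}X^\sigma=X$. The objective involves only $X$ and the entries $\tX_{rk,jl}=\tX_{jl,rk}$, so $\mathbb{E}F(\sigma)=\langle\tL,\tX\rangle$.
\end{proof}

If $\tX$ is optimal, every permutation produced in this way is optimal. So for this family the relaxation yields an optimal assignment as well as the optimal value.

\subsection{Entrywise and Spectral Comonotonicity}

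For fixed $A$ and $C=0$, certificates for two distance matrices add up to a certificate for their sum. One can therefore combine the classical rearrangement and eigenvalue bounds \cite{FBR}.

\begin{proposition}\label{prop:mono}
Let $C=0$ and $B=B'+B''$. Suppose $(A_{ij}-A_{kl})(B'_{ij}-B'_{kl})\le0$ for all compatible $ik,jl$. Suppose also that $A$ and $B''$ have a common orthonormal eigenbasis $\mathbf{w}_1,\ldots,\mathbf{w}_n$, with respective eigenvalues $\lambda_1\le\cdots\le\lambda_n$ and $\mu_1\ge\cdots\ge\mu_n$. Then $\tX^\id$ is optimal for \eqref{eq:sdp}.
\end{proposition}

\begin{proof}
Let $\tX$ be feasible. Arrange its entries with rows $(i,j)$ and columns $(k,l)$. This array is doubly stochastic and block diagonal, with one block for $i=j$, $k=l$ and one for $i\ne j$, $k\ne l$. The rearrangement inequality in each block gives $\langle A\otimes B',\tX\rangle\ge\langle A,B'\rangle$.

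The numbers $T_{st}=(\mathbf{w}_s\otimes\mathbf{w}_t)^T\tX(\mathbf{w}_s\otimes\mathbf{w}_t)$ also form a doubly stochastic matrix, because $\tX\succeq0$, $\sum_k\tX_{ik,jk}=\delta_{ij}$ and $\sum_i\tX_{ik,il}=\delta_{kl}$. Hence $\langle A\otimes B'',\tX\rangle=\sum_{s,t}\lambda_s\mu_tT_{st}\ge\sum_s\lambda_s\mu_s=\langle A,B''\rangle$. Adding the two bounds gives $\langle\tL,\tX\rangle\ge F(\id)$.
\end{proof}

With $B''=0$, this gives exactness under Krushevski's condition. A stronger hypothesis is assumed in \cite[Theorem 4.3]{CS}.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Duality and the Proof of Theorem \ref{thm:main}}

Given $\bu$, $\bv$ and a symmetric $\tQ$, define the symmetric matrices
$$
\tP_{ik,jl}:=u^{(ij)}_k+u^{(ji)}_l+v^{(kl)}_i+v^{(lk)}_j,\qquad\tZ:=\tL-\tQ-\tP.
$$
By \eqref{eq:marg}, we have $\langle\tP,\tX\rangle=2\langle W,X\rangle$ for all $\tX\in\cP$.

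\begin{lemma}\label{lem:lp}
Fix a symmetric $\tQ$. Requirements 1--3 have a solution $(\bu,\bv)$ if and only if $\tX^\id$ minimizes $\langle\tL-\tQ,\cdot\rangle$ over $\cP$. In that case they have a solution with $W$ constant.
\end{lemma}

\begin{proof}
If the requirements hold, then $\langle\tZ,\tX^\id\rangle=0$, and for $\tX\in\cP$ we get
\begin{equation}\label{eq:identity}
\langle\tL-\tQ,\tX-\tX^\id\rangle=\langle\tZ,\tX\rangle+2\langle W,X-I\rangle.
\end{equation}
The first term is nonnegative by Requirement 1. The second is nonnegative by Requirement 3, since $X\in\mathrm{DS}(n)$.

Conversely, regard the minimization as a linear program in the compatible entries of $\tX$ and a free matrix $X$. Give the three families of equations in \eqref{eq:marg} the multipliers $2u^{(ij)}_k$, $2v^{(kl)}_i$ and $\theta$. The Lagrangian is
$$
\langle\tZ,\tX\rangle+\langle2W-\theta E,X\rangle+\theta n.
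$$
An optimal dual solution exists. It has $2W=\theta E$, and $\tZ\ge0$ at compatible positions. These give Requirements 3 and 1, and complementary slackness with $\tX^\id$ gives Requirement 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (a) and (b) follow from Lemma \ref{lem:lp}.

[Sufficiency]: If $\tX$ is feasible, then $\langle\tQ,\tX\rangle\ge0=\langle\tQ,\tX^\id\rangle$. Together with \eqref{eq:identity}, this gives $\langle\tL,\tX-\tX^\id\rangle\ge0$.

[Necessity]: Let $\cK$ be the cone of positive semidefinite matrices with range in $\cV$. By Lemma \ref{lem:feas}, the feasible set is $\cP\cap\cK$. The average of all the $\tX^\sigma$ lies in $\cP$. Its range is exactly $\cV$, so it also lies in the relative interior of $\cK$.

When a polyhedron meets the relative interior of a convex set, each normal cone of their intersection is the sum of their normal cones \cite[Theorem 23.8 and Corollary 23.8.1]{Roc}. Hence $\tL=\tL'+\tL''$ for symmetric matrices such that $\tX^\id$ minimizes $\langle\tL',\cdot\rangle$ over $\cP$ and minimizes $\langle\tL'',\cdot\rangle$ over $\cK$. The second minimum is zero because $\cK$ is a cone.

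Let $\Pi$ be the orthogonal projection onto $\cV$, and put $\tQ=\Pi\tL''\Pi$. Then $\tQ\succeq0$ and $\bx_\id^T\tQ\bx_\id=0$, so $\tQ\bx_\id=0$. Every $\tX\in\cP$ satisfies $\tX=\Pi\tX\Pi$, and therefore $\langle\tL-\tQ,\tX\rangle=\langle\tL',\tX\rangle$. Lemma \ref{lem:lp} now provides $\bu$ and $\bv$.

[Part (c)]: Suppose a certificate has $\tZ_{ik,ik}\ge\gamma>0$ for all $i\ne k$. Then \eqref{eq:identity} gives $\langle\tL,\tX-\tX^\id\rangle\ge\gamma(n-\tr X)$ for all feasible $\tX$. By \eqref{eq:marg}, we have $X_{ii}+X_{jj}-1\le\tX_{ii,jj}\le1$. The entries of $\tX$ and of $\tX^\id$ both sum to $n^2$, so
$$
\sum_{i,j,k,l}\big|\tX_{ik,jl}-\tX^\id_{ik,jl}\big|=2\sum_{i,j}(1-\tX_{ii,jj})\le4n(n-\tr X).
$$
Thus $\tX^\id$ is the unique optimum whenever the entries of $\tL$ are changed by less than $\gamma/(4n)$. For the converse, take a certificate for $(A,B,C-\gamma(E-I))$ with $\gamma>0$ small. It is a certificate for $(A,B,C)$ with the required strict inequalities.
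\end{proof}

\subsection{Necessary Conditions Based on Duality}

Put $G:=F-\min F$. A set $\cZ$ of permutations \emph{covers} a permutation $\omega$ if, for all $i,j$, some $\tau\in\cZ$ agrees with $\omega$ at both $i$ and $j$.

\begin{lemma}\label{lem:cover}
Let $\cV^\star$ be the span of the vectors $\bx_\tau$ with $\tau$ optimal.
\begin{enumerate}
\item[(a)] If \eqref{eq:sdp} is exact and $\cV^\star=\cV$, then the instance has a linear certificate.
\item[(b)] Let $\cZ$ cover $\omega$. Suppose that the instance has a linear certificate, or that \eqref{eq:sdp} is exact and $\bx_\omega\in\cV^\star$. Then $G(\omega)\le\sum_{\tau\in\cZ}G(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Relabel so that the identity is optimal. Take a certificate with $W$ constant, and with $\tQ=0$ if possible. Then \eqref{eq:identity} expresses $G$ as a sum of nonnegative terms:
\begin{equation}\label{eq:decomp}
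G(\sigma)=\bx_\sigma^T\tQ\bx_\sigma+\sum_{i,j}\tZ_{i\sigma(i),j\sigma(j)}.
\end{equation}
In particular $\tQ\bx_\tau=0$ for every optimal $\tau$, so $\tQ$ vanishes on $\cV^\star$.

In case (a) we get $\langle\tQ,\tX\rangle=0$ on $\cP$, and Lemma \ref{lem:lp} gives a linear certificate. In case (b), the first term of \eqref{eq:decomp} vanishes at $\omega$. Each remaining term of $G(\omega)$ appears, with the same indices $i,j$, in $G(\tau)$ for some $\tau\in\cZ$.
\end{proof}

The semidefinite constraint helps on individual instances. The next result shows that it does not help if exactness is required for all linear terms.

\begin{proposition}\label{prop:allC}
Fix $A$ and $B$. If \eqref{eq:sdp} is exact for every $C$, then $(A,B,C)$ has a linear certificate for every $C$.
\end{proposition}

\begin{proof}
Let $F_0$ be the objective for $C=0$, and fix $\tX\in\cP$. By linear programming duality,
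$$
\min\Big\{\sum_\sigma\mu_\sigma F_0(\sigma):\mu\ge0,\ \sum_\sigma\mu_\sigma X^\sigma=X\Big\}
=\max_{\vec(D)\in\cV}\big\{\langle D,X\rangle:\langle D,X^\sigma\rangle\le F_0(\sigma)\text{ for all }\sigma\big\}.
$$
Let $\mu$ attain the minimum; it is a probability vector. The polyhedron on the right contains no line, so the maximum is attained at a vertex $D$. The vectors $\bx_\sigma$ whose constraints are tight at $D$ span $\cV$.

Thus the instance $(A,B,-D)$ has optimal value $0$ and satisfies $\cV^\star=\cV$. Lemma \ref{lem:cover}(a) and Theorem \ref{thm:main}(b) give
$$
\langle A\otimes B,\tX\rangle\ge\langle D,X\rangle=\sum_\sigma\mu_\sigma F_0(\sigma).
$$
For any $C$, adding $\langle C,X\rangle$ to both sides gives $\langle\tL,\tX\rangle\ge\sum_\sigma\mu_\sigma F(\sigma)\ge\min F$. As $\tX\in\cP$ was arbitrary, Theorem \ref{thm:main}(b) applies.
\end{proof}

\subsection{Three Obstructions}

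Two disjoint pairs $\{i,j\}$ and $\{k,l\}$ \emph{interact} if
\begin{equation}\label{eq:interact}
(\be_i-\be_j)^TA(\be_k-\be_l)=A_{ik}+A_{jl}-A_{il}-A_{jk}
\end{equation}
is nonzero. Equivalent matrices give the same value. We consider three configurations in $A$.
\begin{itemize}
\item A \emph{triangle} consists of three disjoint pairs, any two of which interact.
\item A \emph{pentagon} is a cycle on five indices in which any two disjoint edges interact.
\item A \emph{dipole} is a $6\times6$ principal submatrix that is equivalent to a matrix with an entry $s\ne0$ on one pair, the entry $-s$ on a disjoint pair, and zeros elsewhere.
\end{itemize}

\begin{proposition}\label{prop:obstruct}
If $A$ contains a triangle, a pentagon or a dipole, then there are $B$ and $C$ such that $(A,B,C)$ has no linear certificate.
\end{proposition}

\begin{proof}
Let $U$ be the index set of the configuration. In each case we build an instance on $U$ in which some assignments are forbidden. Among the allowed permutations, the minimizers will cover a permutation that is not a minimizer.

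This suffices. Extend $B$ and $C$ by zeros. Add a large constant to $C_{ik}$ for every forbidden assignment, and for every $(i,k)\notin U\times U$ with $i\ne k$. The optimal permutations are then the minimizers on $U$, extended by the identity. They cover a permutation that is not optimal, so Lemma \ref{lem:cover}(b) excludes a linear certificate. By \eqref{eq:gauge}, we may replace the submatrix on $U$ by an equivalent one at any stage.

\medskip
[Triangle]: Let the pairs be $12$, $34$ and $56$. Put $\bd_s=\be_{2s-1}-\be_{2s}$, let $C=0$, and take the distance matrix
\begin{equation}\label{eq:triangle}
B^\triangle=\sum_{1\le s<t\le3}\frac{\bd_s\bd_t^T+\bd_t\bd_s^T}{2\,\bd_s^TA\bd_t}.
\end{equation}
Allow only assignments within the pairs. Let $\epsilon_s=-1$ if $\sigma$ swaps the $s$-th pair, and $\epsilon_s=1$ otherwise. Then $F(\sigma)=\epsilon_1\epsilon_2+\epsilon_1\epsilon_3+\epsilon_2\epsilon_3$. The three transpositions attain the minimum $-1$. They cover the identity, whose value is $3$.

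\medskip
[Pentagon]: Label the cycle by $\mathbb{Z}_5$. The sums $\alpha_i+\alpha_j$ can be prescribed freely on the edges of an odd cycle, and the five chords form such a cycle. So we may assume that $A$ vanishes on the chords and on the diagonal. Put $p_i=A_{i,i+1}$. The value \eqref{eq:interact} for $\{i-1,i\}$ and $\{i+1,i+2\}$ is $-p_i$, so every $p_i$ is nonzero.

We first arrange that
\begin{equation}\label{eq:sign}
p_i(p_{i-1}+p_{i+1})>0\qquad\text{for some }i.
\end{equation}
Suppose this fails, and pass to the equivalent matrix that vanishes on the cycle instead. Its entry on the chord $\{i-1,i+2\}$ is $p'_i=p_i-p_{i-1}-p_{i+1}$, and $p_ip'_i\ge p_i^2>0$. The two chords that meet this chord carry $p'_{i-2}$ and $p'_{i+2}$. Some three of the $p_i$ have the same sign. They are not consecutive, since \eqref{eq:sign} fails, so their indices are $i-2,i,i+2$ for some $i$. Hence $p'_i(p'_{i-2}+p'_{i+2})>0$. Relabeling along the cycle of chords gives \eqref{eq:sign}, with all five entries still nonzero.

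By \eqref{eq:sign}, we can choose numbers $q_i$ such that
$$
m_i:=p_iq_i>0\ \text{ for all }i,\qquad\rho:=\sum_iq_i(p_{i-1}+p_{i+1})>0.
$$
Put $m=\sum_im_i$. Let $B_{i,i+1}=B_{i+1,i}=q_i/2$, and let all other entries of $B$ be zero. Allow only $\sigma(i)\in\{i-1,i,i+1\}$. The allowed permutations are the identity, the five transpositions $t_i=(i\ \ i+1)$, the five products $t_{i-1}t_{i+1}$, and the two rotations by one step. The quadratic costs of the rotations add up to $\rho$.

Set $C_{ii}=0$ and $C_{i,i+1}+C_{i+1,i}=m_{i-1}+m_{i+1}-\varepsilon$. Split these sums so that the two rotations have the same total cost. The costs are then as follows.
$$
\begin{array}{c|cccc}
\sigma&\id&t_i&t_{i-1}t_{i+1}&\text{rotations}\\ \hline
\text{quadratic part}&m&m-m_{i-1}-m_{i+1}&m_{i-1}+m_{i+1}&\rho/2\text{ on average}\\
F(\sigma)&m&m-\varepsilon&m+m_i-2\varepsilon&m+(\rho-5\varepsilon)/2
\end{array}
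$$
For small $\varepsilon>0$, the minimizers are exactly the $t_i$. They cover the identity, because the complement of any two points of $\mathbb{Z}_5$ contains two consecutive points.

\medskip
[Dipole]: A nonzero factor can be moved from $A$ to $B$. So assume that $U=[6]$, $A(12)=1/2$, $A(34)=-1/2$, and that all other entries vanish. Write $S=\sigma(\{1,2\})$ and $T=\sigma(\{3,4\})$, and forbid $6\in S$ and $5\in T$. Let $B$ equal $-1$ on the pairs $12,23,34,26,36$, and zero elsewhere. Let $C_{ik}=-1$ when $i\in\{3,4\}$ and $k\in\{2,3\}$, and zero elsewhere. For an allowed permutation,
$$
F(\sigma)=B(S)-B(T)-|T\cap\{2,3\}|=-\big[S\in\{12,23,34\}\big]-\big[T\in\{13,23,24\}\big],
$$
where brackets denote indicators. Every pair in the first family meets every pair in the second. Since $S$ and $T$ are disjoint, $F\ge-1$.

Encode $\sigma$ by the word whose $k$-th letter is $\mathtt{a}$ if $k\in S$, is $\mathtt{b}$ if $k\in T$, and is $\mathtt{c}$ otherwise. Let $\omega$ have the word $\mathtt{abaccb}$. It is allowed, and $F(\omega)=0$. The following words are allowed and have value $-1$.
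$$
\begin{array}{c|ccccc}
\text{word}&\mathtt{ababcc}&\mathtt{cbaacb}&\mathtt{aabccb}&\mathtt{baaccb}&\mathtt{abbcac}\\ \hline
\text{positions of agreement with }\mathtt{abaccb}&1235&2356&1456&3456&124
\end{array}
$$
Any two locations $k,l$ lie together in one of these five sets. The facilities sharing a letter can be ordered freely. Hence some minimizer $\tau$ has $\tau^{-1}(k)=\omega^{-1}(k)$ and $\tau^{-1}(l)=\omega^{-1}(l)$, and the minimizers cover $\omega$.
\end{proof}

\subsection{Matrices without Obstructions}

Call a set of indices \emph{flat} if its principal submatrix is a weak sum matrix. Every set of at most three indices is flat. A set $\{i,j,k,l\}$ is flat exactly when
$$
A_{ij}+A_{kl}=A_{ik}+A_{jl}=A_{il}+A_{jk}.
$$
To see this, solve for $\alpha_i,\alpha_j,\alpha_k$ on the first three indices. The displayed equations then say that the three resulting values for $\alpha_l$ agree.

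A \emph{splitting} of a four-element set is a partition into two pairs. It is \emph{idle} if the pairs do not interact. Each idle splitting equates two of the three sums above, so a set with two idle splittings is flat.

\begin{lemma}\label{lem:five}
A five-element set with no flat four-element subset carries a pentagon.
\end{lemma}

\begin{proof}
Let the set be $[5]$. Each four-element subset has at most one idle splitting, so the number $\nu$ of idle splittings is at most $5$.

[Two idle splittings share a pair]: Let the pair be $45$. Then $A_{4j}-A_{5j}$ is constant for $j\in\{1,2,3\}$, so up to equivalence rows $4$ and $5$ vanish. The entries $A_{12},A_{13},A_{23}$ are nonzero, since no set $\{i,j,4,5\}$ is flat. They are not all equal, since $\{1,2,3,4\}$ is not flat. Relabel so that $A_{12}\ne A_{13}$, and consider the cycle $5,1,4,2,3$. Its pairs of disjoint edges are
$$
51|42,\qquad51|23,\qquad14|23,\qquad14|35,\qquad42|35.
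$$
Their values \eqref{eq:interact} are $A_{12}$, $A_{13}-A_{12}$, $A_{12}-A_{13}$, $A_{13}$ and $-A_{23}$. So this cycle is a pentagon.

[No two idle splittings share a pair]: There are twelve $5$-cycles on $[5]$, and each splitting lies in four of them. Two idle splittings omit different indices and share no pair. Their four pairs therefore form a path, which lies in exactly one $5$-cycle. No $5$-cycle contains three idle splittings, as that would take six edges. By inclusion--exclusion, $4\nu-\binom\nu2\le10$ cycles contain an idle splitting. Any other $5$-cycle is a pentagon.
\end{proof}

\begin{proposition}\label{prop:structure}
If $A$ contains no triangle, pentagon or dipole, then it has a flat set of size at least $n-1$.
\end{proposition}

\begin{proof}
We may assume $n\ge5$. Let $U$ be a flat set of maximum size. By Lemma \ref{lem:five}, $|U|\ge4$. Suppose there are distinct $x,y\notin U$. Up to equivalence, $A$ vanishes on $U\times U$ and $A_{xy}=0$. For $a\in U$, put
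$$
f(a)=A_{xa},\qquad h(a)=-A_{ya}.
$$
By maximality of $U$, neither function is constant. We remain free to subtract a common constant from $f$ and $h$, by taking $\alpha_y=-\alpha_x$.

Call a pair $\{c,d\}\subset U$ \emph{separated} if $f(c)\ne f(d)$ and $h(c)\ne h(d)$. Such a pair exists. Indeed, choose $c,d$ with $f(c)\ne f(d)$. If $h(c)=h(d)$, then any point with a different value of $h$ forms a separated pair with $c$ or with $d$.

For distinct $a,b\in U$, the value \eqref{eq:interact} for $\{x,a\}$ and $\{y,b\}$ is $h(a)-f(b)$. Call $\{a,b\}$ \emph{good} if $f(a)=h(b)$ and $f(b)=h(a)$. This is equivalent to $\{x,y,a,b\}$ being flat. Every separated pair $\{c,d\}$ has two properties.
\begin{enumerate}
\item[(S1)] Every pair $\{a,b\}\subset U\setminus\{c,d\}$ is good. Otherwise, after possibly exchanging $a$ and $b$, the pairs $\{x,a\},\{y,b\},\{c,d\}$ form a triangle.
\item[(S2)] For every $a\in U\setminus\{c,d\}$, some pair in $\{a,c,d\}$ is good. This is Lemma \ref{lem:five} applied to $\{x,y,a,c,d\}$, since neither $\{x,a,c,d\}$ nor $\{y,a,c,d\}$ is flat.
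\end{enumerate}
In each of the two cases below we find a dipole, which is a contradiction.

[There are disjoint separated pairs $\{a,b\}$ and $\{c,d\}$]: Both are good by (S1). So on $(a,b,c,d)$ we have
$$
f=(s,t,s',t'),\qquad h=(t,s,t',s'),\qquad s\ne t,\quad s'\ne t'.
$$
If $s=t'$ or $t=s'$, then $s\ne s'$ and $t\ne t'$. After possibly exchanging $c$ and $d$, we may therefore assume $s\ne t'$ and $t\ne s'$. Then $\{a,d\}$ is separated, so $\{b,c\}$ is good, which means $s'=s$ and $t'=t$.

Subtract a constant so that $t=-s\ne0$. Rows $x$ and $y$ of $A$ now both equal $(s,-s,s,-s)$ on $(a,b,c,d)$. Subtract the weak sum matrix with $\alpha_a=\alpha_c=s$, $\alpha_b=\alpha_d=-s$ and $\alpha_x=\alpha_y=0$. On these six indices, the only pairs with nonzero entries are then $A_{ac}=-2s$ and $A_{bd}=2s$. This is a dipole.

[No two separated pairs are disjoint]: Fix a separated pair $\{c,d\}$. Every pair $\{a,b\}\subset U\setminus\{c,d\}$ is good and not separated, so $f(a)=f(b)=h(a)=h(b)$. After subtracting a constant, $f=h=0$ on $U\setminus\{c,d\}$. Fix distinct $a,b$ in this set.

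If $\{a,c\}$ were good, then $f(c)=h(c)=0$, and $(U\setminus\{d\})\cup\{x,y\}$ would be a larger flat set. The same argument applies to $\{a,d\}$. So $\{c,d\}$ is good by (S2), and we can write $f(c)=h(d)=s$ and $f(d)=h(c)=t$ with $s\ne t$.

If $st\ne0$, then $\{a,c\}$ and $\{b,d\}$ are disjoint separated pairs. So we may assume $t=0\ne s$, after possibly exchanging $c$ and $d$. On $\{x,y,a,b,c,d\}$, the only pairs with nonzero entries are then $A_{xc}=s$ and $A_{yd}=-s$. This is a dipole.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Proposition \ref{prop:allC} shows that (i) implies (ii), and Theorem \ref{thm:main} gives the converse. Propositions \ref{prop:obstruct} and \ref{prop:structure} show that (ii) implies (iii). Proposition \ref{prop:star} and Theorem \ref{thm:main}(b) show that (iii) implies (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

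\begin{proof}[Proof of Theorem \ref{thm:dim}]
We treat three ranges of $n$.

[Case $n\le4$]: Sets of at most three indices are flat, so every $A$ satisfies Theorem \ref{thm:class}(iii).

[Case $n=5$]: Take $C=0$ and
$$
A=\begin{pmatrix}0&24&22&24&24\\24&0&24&39&0\\22&24&0&24&24\\24&39&24&0&0\\24&0&24&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&63&30&72&72\\63&0&0&62&60\\30&0&0&18&33\\72&62&18&0&72\\72&60&33&72&0\end{pmatrix}.
$$
The $k$-th row sum of $B$ is $237-13w_k$, where $w=(0,4,12,1,0)$. Write $S=\sigma(\{1,3\})$, $T=\sigma(\{2,4\})$ and $w(S)=\sum_{k\in S}w_k$. The entries $24$ of $A$ sit on the pairs with exactly one element in $\{1,3\}$. Therefore
$$
\begin{aligned}
F(\sigma)&=44B(S)+48\big(474-13w(S)-2B(S)\big)+78B(T)\\
&=18384+78\big(B(T)-\gamma(S)\big),\qquad\text{where }\gamma(S):=\tfrac23B(S)+8w(S)-56.
\end{aligned}
$$
The following table shows that $F\ge18384$.
$$
\begin{array}{c|cccccccccc}
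S&12&13&14&15&23&24&25&34&35&45\\ \hline
\gamma(S)&18&60&0&-8&72&76/3&16&60&62&0\\
\min_{T\cap S=\emptyset}B(T)&18&60&0&0&72&30&18&60&62&0
\end{array}
$$
Let $\cZ$ consist of the six permutations below, written in cycle notation. Each has $B(T)=\gamma(S)$ and is therefore optimal.
$$
\begin{array}{c|cccccc}
\tau&(12)&(23)&(34)&(45)&(15)&(34)(15)\\ \hline
S,\ T&23,\ 14&12,\ 34&14,\ 23&13,\ 25&35,\ 24&45,\ 23
\end{array}
$$
The identity has $S=13$ and $T=24$, so $F(\id)=18384+156$. Now put
$$
\tX=\frac1{17}\Big(3\sum_{\tau\in\cZ}\tX^\tau-\tX^\id\Big).
$$
This is an affine combination of feasible points, so it satisfies the equations defining $\cP$. It is entrywise nonnegative because $\cZ$ covers the identity. It is positive semidefinite by the Cauchy--Schwarz inequality, since $\bx_\id=\bx_{(34)}+\bx_{(15)}-\bx_{(34)(15)}$. By Lemma \ref{lem:feas} it is feasible, and its value is $18384-156/17<\min F$.

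[Case $n\ge6$]: Suppose the entries of $A$ above the diagonal are linearly independent over $\mathbb{Q}$. This holds for almost every $A$ and places no restriction on the diagonal. Then any two disjoint pairs interact. Moreover, a unique triple of disjoint pairs $(S_1,S_2,S_3)$ minimizes $A(S_1)+2A(S_2)+3A(S_3)$. Relabel so that $S_s=\{2s-1,2s\}$.

Obtain $B$ from the matrix $B^\triangle$ in \eqref{eq:triangle}, padded with zeros, by placing the entry $sM$ on the pair $S_s$ for $s=1,2,3$. For large $M$, every optimal permutation maps each $S_s$ to itself. On such permutations, $F$ is a constant plus $\epsilon_1\epsilon_2+\epsilon_1\epsilon_3+\epsilon_2\epsilon_3$. So $(12)$, $(34)$, $(56)$ and $(12)(34)$ are optimal, and the identity is not. These permutations cover the identity, and $\bx_\id=\bx_{(12)}+\bx_{(34)}-\bx_{(12)(34)}$. By Lemma \ref{lem:cover}(b), the relaxation is not exact.
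\end{proof}

The experiments in \cite{CS} found no inexact instance with $n=5$ among graphs or random distance matrices. Inexact instances built from distance matrices do exist. Adding a multiple of $E-I$ to $A$ or to $B$ shifts the objective by a constant on $\cP$. For the matrices of the case $n=5$ and for large $t$, both $A+t(E-I)$ and $-B+t(E-I)$ are distance matrices of nearly regular simplices in $\R^4$.

\section{Geometric Aspects of the Certificates}\label{sec:geom}

The dual used in \cite{CS} has no multipliers for the implied equations \eqref{eq:marg}, and the vectors $\bu,\bv$ arise there from limits of dual solutions. Once they are admitted as multipliers, Theorem \ref{thm:main} shows that no limit is needed. The matrix $\tQ$, however, cannot be dropped, and rank-one instances already show this.

Let $A=\ba\ba^T$, $B=\bb\bb^T$ and $C=0$. Then
$$
F(\sigma)=\ell(\sigma)^2,\qquad\text{where }\ell(\sigma):=\sum_ia_ib_{\sigma(i)}.
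$$
If $\ell$ vanishes at some permutation, the relaxation is exact. Indeed, after relabeling, $\bu=\bv=0$ and $\tQ=A\otimes B$ form a certificate.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
We prove the three parts in turn.

[Part (i)]: If $n\le3$, write $B_{kl}=\beta_k+\beta_l$ for $k\ne l$. Take $\bv=0$, $u^{(ii)}_k=A_{ii}B_{kk}/2$, and $u^{(ij)}_k=A_{ij}\beta_k$ for $i\ne j$. Requirement 1 holds with equality, and Requirement 3 says that the identity is optimal. This is the argument of \cite[Theorem 3.2]{CS}.

Now consider any instance with a symmetric linear certificate. Then $\tZ_{ik,jl}=\tZ_{il,jk}$ for $i\ne j$ and $k\ne l$. By Requirement 3 and duality for the linear assignment problem, there is a matrix $W'\ge0$ with $\langle W,X^\sigma-I\rangle=\langle W',X^\sigma\rangle$ for all $\sigma$. So \eqref{eq:identity} gives
\begin{equation}\label{eq:unordered}
G(\sigma)=\sum_{S\subset[n],\ 1\le|S|\le2}z(S,\sigma(S))\qquad\text{for some function }z\ge0.
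\end{equation}
This form is preserved when the locations are relabeled.

For $n\ge4$, take $\ba=\bb=(2,1,0,-1,0,\ldots,0)^T$. Then $\ell$ vanishes at the permutation sending $1,2,3,4$ to $4,1,2,3$, so the instance is exact and $G=\ell^2$. Every set of one or two indices is mapped to itself by one of $(13)$, $(24)$, $(14)$ and $(12)(34)$. At these permutations $\ell$ equals $2$, $2$, $-3$ and $4$, while $\ell(\id)=6$. So \eqref{eq:unordered} would give $36\le4+4+9+16$, which is false.

[Part (ii)]: The case $n\le4$ follows from Theorem \ref{thm:class}. For $n\ge5$, take $\ba=(1,3,0,2,-1)^T$ and $\bb=(-2,8,-7,3,-12)^T$, padded with zeros. Then $\ell$ vanishes at $(12)(34)$, so the instance is exact and $G=\ell^2$. The transpositions $(12),(23),(34),(45),(15)$ cover the identity. At these permutations $\ell$ equals $20,-5,20,-5,20$, while $\ell(\id)=40$. Since $1600>1250$, Lemma \ref{lem:cover}(b) excludes a linear certificate.

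[Part (iii)]: Let $m=\lfloor n/2\rfloor-1$. Let $\bb$ be the indicator vector of $\{m+2,\ldots,2m+2\}$, and put $B=\bb\bb^T$. For $S\subset[m]$, put $\ba_S=\sum_{i\in S}\be_i-\be_{m+1}$. Since $\ba_S^T\bb=0$, the system is solvable at $A=\ba_S\ba_S^T$. Fix a solution, let $y_1(S),\ldots,y_N(S)\ge0$ be its slacks, and set $y_0(S)=1$.

For $T\subset[m]$, choose $\sigma_T$ so that $(b_{\sigma_T(i)})_{i\le m+1}$ is the indicator vector of $T\cup\{m+1\}$. The quantity $F(\sigma_T)-F(\id)$ is linear in $A$, and it is nonnegative on all solutions of the system. By Farkas' lemma, there are coefficients $\lambda_t(T)\ge0$ such that
$$
(|S\cap T|-1)^2=\sum_{t=0}^N\lambda_t(T)\,y_t(S)\qquad\text{for all }S,T\subset[m].
$$
Let $R_t$ be the set of pairs $(S,T)$ of disjoint sets with $\lambda_t(T)y_t(S)>0$. Each of the $3^m$ pairs of disjoint sets lies in some $R_t$. Also, $|S\cap T'|\ne1$ whenever $(S,T)$ and $(S',T')$ lie in the same $R_t$. Kaibel and Weltge \cite[proof of Theorem 1]{KW} show that any set of pairs of disjoint subsets of $[m]$ with this property has at most $2^m$ elements. Hence $(N+1)2^m\ge3^m$.
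\end{proof}

\appendix

\section{The Feasible Set of the Relaxation}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:feas}]
Let $\br_j\in\R^{n^2}$ be the indicator vector of the assignments of facility $j$. If $(X,\tX)$ is feasible for \eqref{eq:sdp}, then $\br_j^T\tX\br_j=\br_j^T\vec(X)=1$. The quadratic form of the block matrix in \eqref{eq:sdp} therefore vanishes at $(\br_j,-1)$. That matrix is positive semidefinite, so $\tX\br_j=\vec(X)$. This is the first family of equations in \eqref{eq:marg}. The second follows in the same way with locations in place of facilities, and the third holds because $X\in\mathrm{DS}(n)$. Hence $\tX\in\cP$.

Conversely, let $\tX\in\cP$. By symmetry, $\br_i^T\vec(X)=\br_i^T\tX\br_j=\br_j^T\vec(X)$. So the row sums of $X$ are equal, and they equal $1$ because the entries of $X$ sum to $n$. The same holds for the column sums. This gives $X\in\mathrm{DS}(n)$ and both families of sum constraints in \eqref{eq:sdp}. The block matrix equals $(I\ \ \br_1)^T\,\tX\,(I\ \ \br_1)$, so it is positive semidefinite whenever $\tX$ is.

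Finally, \eqref{eq:marg} shows that each row of $\tX$, read as an $n\times n$ matrix, is a multiple of a doubly stochastic matrix. It lies in $\cV$ by the Birkhoff--von Neumann theorem.
\end{proof}

\end{document}
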